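# Four Rounds of Kernel Evaluations Are Necessary and Sufficient for Relative-Error Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Nyström method approximates an $m\times m$ kernel matrix from a few of its columns, with squared Frobenius error within a factor $1+\epsilon$ of the best rank-$k$ error. Its original algorithms read the whole matrix. Later low-rank algorithms read a near-linear number of entries, but they do so in a logarithmic number of adaptive rounds. In this paper we determine how many rounds are needed. First, we show that one uniform round and two adaptive rounds select $O(k/\epsilon+k\log k)$ good columns of any positive semidefinite matrix, with no coherence assumption. A fourth round reads these columns, and a closed formula gives the intersection matrix. In total $O(mk\epsilon^{-1}\log^2 m)$ entries are read. Second, we find the full tradeoff for fixed $\epsilon$. Up to logarithmic factors, the optimal numbers of entries for one, two, three, and four or more rounds are $m^2$, $m^{3/2}k^{1/2}$, $m^{6/5}k^{4/5}$, and $mk$. The lower bounds hold for every randomized algorithm, every output format, and every finite approximation factor.

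## 1 Introduction

A kernel method on $m$ data points works with an $m\times m$ symmetric positive semidefinite (SPSD) matrix $A$, and each entry costs one kernel evaluation. For large $m$ the matrix cannot be formed. The Nyström method (Williams and Seeger, 2001) replaces it by $CUC^T$, where $C$ contains a few columns of $A$.

In the Frobenius norm, the error ratio of the standard Nyström method can grow with $m$. Wang and Zhang (2013) removed this growth by changing $U$. Their *modified Nyström method* attains

$$\|A-\tilde A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 \tag{1}$$

with a number of columns independent of $m$. To make the method practical, Wang and Zhang (2014) proposed the *uniform+adaptive²* algorithm, which samples once uniformly and twice adaptively. Its guarantee depends on the coherence of $A$, and it reads all of $A$. Wang, Luo, and Zhang (2016) conjectured that it could be adapted to keep a constant-factor bound without seeing the whole matrix.

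Musco and Woodruff (2017) proved by different means that (1) can be attained from a near-linear number of entries. Bakshi, Chepurko, and Woodruff (2020) reduced the number to $\tilde O(mk/\epsilon)$. Both algorithms rest on a recursion of logarithmic depth. Each level must wait for the previous one, which costs a pass over the data or a synchronization between machines. Both also use several further sketching stages, and Epperly (2025, Section 11.2) asked for a simple and practical alternative.

The known methods thus have either few sampling stages or few kernel evaluations. We show that both are possible at once, and we find the exact point at which they conflict. Our contributions are the following.

- We give a uniform+adaptive² algorithm that attains (1) for every SPSD matrix. It reads $O(mk\epsilon^{-1}\log^2m)$ entries in four rounds, the last of which only reads $C$.
- We give a closed formula for an intersection matrix of rank at most $2k$. It needs only $C$ and one principal submatrix.
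- We prove that three rounds require $\Omega(m^{6/5}k^{4/5})$ entries. Hence four is the least number of rounds that permits a near-linear count.
- We prove upper and lower bounds that match, up to logarithms, for every number of rounds and fixed $\epsilon$.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 presents the sampling algorithm, and Section 5 the intersection matrix. Section 6 gives the tradeoff between rounds and entries. The proofs are in the appendices.

## 2 Notation

For a matrix $B$, let $b^{(j)}$ be its $j$-th row, $\sigma_j(B)$ its $j$-th largest singular value (zero if there is none), $B_k$ a best rank-$k$ approximation, and $B^\dagger$ its pseudoinverse. For symmetric $B$, the matrix $B_+$ keeps only the positive eigenvalues. The notation $\tilde O$ hides powers of $\log m$. Throughout,

$$\tau=\|A-A_k\|_F^2 .$$

For the analysis, write $A=X^TX$, where $X$ is $m\times m$ with columns $x_1,\dots,x_m$, and put $\Sigma=XX^T$. The algorithms never form $X$.

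A *sample* $T$ is a subset of $[m]$ with positive weights $w_i$, which equal one unless stated otherwise. Its selection matrix $S_T$ has the columns $\sqrt{w_i}\,e_i$ for $i\in T$. We define

$$W_T=S_T^TAS_T,\qquad \Sigma_T=\sum_{i\in T}w_ix_ix_i^T,\qquad \theta(T)=\frac1k\sum_{j>k}\sigma_j(W_T),\qquad M_T=\Sigma_T+\theta(T)I .$$

The matrices $W_T$ and $\Sigma_T$ have the same nonzero eigenvalues.

For SPSD $M$, let $\ell(x;M)=x^TM^\dagger x$ if $x\in\mathrm{range}(M)$, and $\ell(x;M)=\infty$ otherwise. This quantity is nonincreasing in $M$. The numbers $\ell(x_i;\Sigma+\lambda I)$ are the *ridge leverage scores* of $A$. For $\lambda>0$ and $y=S_T^TAe_i$, the Woodbury identity gives

$$\ell(x_i;\Sigma_T+\lambda I)=\lambda^{-1}\big(a_{ii}-y^T(W_T+\lambda I)^{-1}y\big), \tag{2}$$

and the case $\lambda=0$ is the limit. So this score can be computed from $a_{ii}$ and the entries in $(T\cup\{i\})\times T$.

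If $Q$ holds the top $k$ eigenvectors of $W_T$, the *internal scores* of $T$ are

$$h_j=\|q^{(j)}\|_2^2+\big(W_T-(W_T)_k\big)_{jj}\big/\theta(T),\qquad\text{with } 0/0=0. \tag{3}$$

Let $L=L_0\log(2m)$, where $L_0$ is the absolute constant of Lemma 6. To *thin* a sample with scores $s_i$ is to keep each index independently with probability $p_i=\min\{1,Ls_i\}$ and divide its weight by $p_i$.

An *$r$-round algorithm* reads entries of $A$ in $r$ batches. Each batch may depend on random coins and on the answers to earlier batches. Arithmetic is exact. When quoting a running time we follow Wang and Zhang (2014) and charge $O(t^2k)$ for a rank-$k$ truncated eigendecomposition of a $t\times t$ matrix. The bounds on entries and rounds do not depend on this convention.

## 3 Previous Work

### 3.1 The Nyström Methods

Let $C$ contain $c$ columns of $A$, and let $W$ be the corresponding principal submatrix. The standard method takes $U=W^\dagger$. The modified method takes $U=C^\dagger A(C^\dagger)^T$, which minimizes $\|A-CUC^T\|_F$. Therefore a bound for any $U$ is also a bound for the modified method on the same columns.

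Wang and Zhang (2014) showed that (1) can require about $2k/\epsilon$ columns. Wang, Luo, and Zhang (2016) showed that $O(k/\epsilon)$ columns suffice. They also showed that uniform+adaptive² needs $O(k/\epsilon+\mu_kk\log k)$ columns, where the coherence $\mu_k$ can be as large as $m/k$. Given the columns, Wang, Zhang, and Zhang (2016) approximate the optimal $U$ from $O(mc^2/\epsilon)$ further entries.

### 3.2 Sampling Algorithms That Read Few Entries

Alaoui and Mahoney (2015) introduced ridge leverage scores for the Nyström method. Musco and Musco (2017) approximate them by repeated halving, building on the analysis of uniform sampling by Cohen et al. (2015). Randomly pivoted Cholesky (Chen et al., 2025) reads one column per round. These methods give trace-norm bounds, or spectral bounds in terms of the trace of $A-A_k$.

Musco and Woodruff (2017) observed that oversampling the same scores by about $\sqrt{m/k}$ yields enough information for the Frobenius norm. We use this observation. They also proved that rank-$k$ outputs require $\Omega(mk/\epsilon)$ entries, which Bakshi et al. (2020) matched up to logarithms. Bhattacharjee et al. (2026) gave a much simpler algorithm, with additive error $\epsilon\|A\|_F^2$.

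Rounds have been studied for *partition matrices*, whose entries record whether two points lie in the same one of $k$ clusters. Black, Mazumdar, and Saha (2025) found the deterministic tradeoff. Chakrabarty, Dudeja, and Saulpic (2026) learn a partition with $O(mk\log m)$ queries in three randomized rounds: a uniform block, a few columns, and a second block. Our first three rounds follow this pattern, which also recalls the square-root sampling of Clarkson (1995). General SPSD matrices have noisy tails, and we show that they need one more round than partitions do.

## 4 A Four-Round Column Sampling Algorithm

The first two rounds of Algorithm 1 produce rough overestimates of the ridge leverage scores. They are too large in total by a factor of about $\sqrt{m/k}$. We can afford this loss, because the third round reads only a principal submatrix, whose size is the square of the sample size. The leading eigenvectors of that submatrix then identify the few columns worth reading in full.

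**Algorithm 1: Block Uniform+Adaptive².**

*Input:* an SPSD matrix $A$, a target rank $k$, and $\epsilon\in(0,1]$.

1. **Uniform round.** Put each index in $R$ independently with probability $\sqrt{k/m}$. *Read $W_R$ and the diagonal of $A$.* Thin $R$ with its internal scores to obtain $R'$.
2. **First adaptive round.** *Read the columns indexed by $R'$.* Thin $[m]$ with the scores
$$s_i=2\epsilon^{-1/2}\,\ell\big(x_i;\Sigma_{R'}+\theta(R)I\big)$$
to obtain $T$. Put $\lambda=\sqrt\epsilon\,\theta(R)$.
3. **Second adaptive round.** *Read $W_T$.* Among its top $2k$ eigenpairs, retain those with eigenvalue greater than $\lambda$. Collect them in an orthonormal matrix $Z$ and a diagonal matrix $\Lambda$. Select the $j$-th member of $T$ independently with probability
$$p_j'=\min\{1,L'\|z^{(j)}\|_2^2\},\qquad L'=L_0\log(4k)+\epsilon^{-1}.$$
Let $\Omega$ be diagonal, with entry $1/p_j'$ if $j$ is selected and $0$ otherwise.
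4. **Output.** *Read the selected columns $C$.* Put $\Theta=\Omega Z(Z^T\Omega Z)^{-1}$, and return $C$ and the matrix $U$ of Section 5.

**Theorem 1 (The Block Uniform+Adaptive² Algorithm).** *Let $A$ be any $m\times m$ SPSD matrix, let $1\le k<m$, and let $\epsilon\in(0,1]$. Run Algorithm 1 with $\epsilon$ divided by a suitable absolute constant. With probability at least $0.9$, it reads $O(mk\epsilon^{-1}\log^2m)$ entries and returns*

$$c=O(k\epsilon^{-1}+k\log k)$$

*columns and an SPSD matrix $U$ of rank at most $2k$ such that*

$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

*It uses four rounds and, on this event, $O(mk^2\epsilon^{-1}\log^2m)$ time.*

For $\epsilon\le1/\log(2k)$, the number of columns is optimal up to a constant factor. Table 1 compares the algorithm with earlier ones.

**Table 1.** Algorithms that attain (1).

| Algorithm | Entries read | Rounds | Rank of output |
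|---|---|---|---|
| Uniform+adaptive² (Wang, Luo, and Zhang, 2016) | $m^2$ | reads all of $A$ | $O(k/\epsilon+\mu_kk\log k)$ |
| Musco and Woodruff (2017) | $\tilde O(mk/\epsilon^{2.5})$ | $O(\log m)$ | $k$ |
| Bakshi et al. (2020) | $\tilde O(mk/\epsilon)$ | $O(\log m)$ | $k$ |
| Theorem 1 | $\tilde O(mk/\epsilon)$ | $4$ | $2k$ |
| Corollary 2(a) | $\tilde O(mk/\epsilon^4)$ | $4$ | $k$ |

The modified Nyström model does not restrict the rank of $U$. Four rounds still suffice when rank $k$ is required, at a higher cost in $\epsilon$. They also suffice for a guarantee of the type proved by Musco and Musco (2017).

**Corollary 2.** *Each of the following can be computed in four rounds with probability at least $0.9$.*

*(a) A matrix $CUC^T$ of rank at most $k$ that satisfies (1), from $O(mk\epsilon^{-4}\log^2m)$ entries.*

*(b) A standard Nyström approximation with $O(k\log m)$ columns and $\|A-CW^\dagger C^T\|_2=O(\mathrm{tr}(A-A_k)/k)$, from $O(mk\log^2m)$ entries.*

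## 5 Computing the Intersection Matrix from One Submatrix

Call a sample $T$ *$\lambda$-accurate* for $X$ if

$$-\tfrac1{20}(\Sigma+\lambda I)\preceq\Sigma_T-\Sigma\preceq\tfrac1{20}(\Sigma+\lambda I). \tag{4}$$

Write $S=S_T$, and define $Z$ and $\Lambda$ from $W_T$ and $\lambda$ as in Step 3. Given any $\Theta$ with $Z^T\Theta=I$, put

$$Y=AS\Theta,\qquad \Gamma=\Big(\Lambda^2+\big(\tfrac14Y^TY-\Lambda^2\big)_+\Big)^{1/2},\qquad \tilde A=Y\Gamma^{-1}Y^T. \tag{5}$$

If no eigenpair is retained, put $\tilde A=0$. Suppose that $S\Theta$ vanishes outside $c$ rows, and let $\bar\Theta$ consist of those rows. Then $Y=C\bar\Theta$, and $\tilde A=CUC^T$ with

$$U=\bar\Theta\,\Gamma^{-1}\bar\Theta^T .$$

The choice $\Theta=Z$ gives a truncated standard Nyström approximation on all of $T$. It is accurate but uses too many columns. A sparse $\Theta$ adds noise to $Y$, and $Y\Lambda^{-1}Y^T$ would contain a term quadratic in that noise. Replacing $\Lambda$ by $\Gamma$ keeps the perturbation linear in the noise.

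**Theorem 3.** *Let $\lambda\ge0$, let $T$ be $\lambda$-accurate, and let $Z^T\Theta=I$. Put $\mu=\max\{\lambda,\sigma_{2k+1}(W_T)\}$ and $N=AS(I-ZZ^T)$. Then:*

*(i) $\|A-\tilde A\|_F^2\le\tau+2k\lambda^2+340\|N\Theta\|_F^2$.*

*(ii) $k\mu^2\le2.5\tau+5k\lambda^2$, $\ \|N\|_2^2\le2\mu^2$, and $\|N\|_F^2\le2k\mu^2+\|(A-A_k)S\|_F^2$.*

*(iii) $A-\tilde A$ is the sum of a matrix of spectral norm at most $2\mu$ and a matrix of Frobenius norm at most $5\|N\Theta\|_F$.*

**Remark 1.** The coefficient of $\tau$ in (i) is exactly one, although (4) has only constant relative accuracy. The second group of $k$ eigenvectors gains more than the first group loses.

## 6 Theoretical Analysis of the Number of Rounds

### 6.1 Upper Bounds

**Theorem 4.** *Fix $\epsilon\in(0,1]$ and $r\in\{1,2,3,4\}$. There is an $r$-round algorithm that reads*

$$\tilde O\Big(k^2(m/k)^{6/(r+2)}\Big)$$

*entries of any SPSD matrix $A$ and, with probability at least $0.9$, returns a matrix $CUC^T$ satisfying (1). The hidden constant depends on $\epsilon$.*

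Only $r=3$ needs a new algorithm. It selects columns before it has seen the entries that join the most influential points to the others, and it corrects for those entries afterwards.

### 6.2 Lower Bounds

**Theorem 5 (Lower Bound on Entries and Rounds).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge5$, $m\ge11k$, and $1\le f<\infty$. Suppose that a randomized $r$-round algorithm reads at most $q$ entries. Suppose also that for every SPSD matrix $A$ it returns, with probability at least $2/3$, a matrix $\tilde A$ of any rank with $\|A-\tilde A\|\le f\|A-A_k\|$. Then*

$$q\ge c_0\,k^2(m/k)^{6/(\min\{r,4\}+2)} .$$

*The norm may be the Frobenius, spectral, or trace norm. The bound holds even for matrices with constant diagonal.*

Together, Theorems 4 and 5 give the following optimal counts, up to logarithmic factors.

| Rounds | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
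| Entries | $m^2$ | $m^{3/2}k^{1/2}$ | $m^{6/5}k^{4/5}$ | $mk$ |

**Remark 2.** Both adaptive steps of uniform+adaptive² are needed, even if the optimal $U$ is supplied for free. Suppose that two rounds with $q$ entries select $c$ columns that give a finite error ratio with probability $2/3$. Then $q+mc=\Omega(m^{6/5}k^{4/5})$; see Appendix D.

## 7 Conclusions and Future Work

Every SPSD matrix admits a relative-error modified Nyström approximation from four batches of kernel evaluations of near-linear total size. No method achieves this with three batches. For fixed $\epsilon$ we have determined the cost of every number of rounds up to logarithms.

Two theoretical questions remain. We do not know whether four rounds and $\tilde O(mk/\epsilon)$ entries suffice when the rank must be $k$ rather than $2k$. We have also not determined the best dependence on $\epsilon$ for two and three rounds. Our constants are not optimized, and we have not tested the algorithm experimentally.

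## References

- A. Alaoui and M. W. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- A. Bakshi, N. Chepurko, and D. P. Woodruff (2020). Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*.
- R. Bhattacharjee, E. N. Epperly, C. Musco, and A. Tian (2026). Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.
- H. Black, A. Mazumdar, and B. Saha (2025). Learning partitions with optimal query and round complexities. arXiv:2505.05009.
- D. Chakrabarty, A. Dudeja, and D. Saulpic (2026). Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.
- Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber (2025). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78.
- K. L. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
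- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- P. Drineas, M. W. Mahoney, and S. Muthukrishnan (2008). Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* 30.
- E. N. Epperly (2025). Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929.
- C. Musco and C. Musco (2017). Recursive sampling for the Nyström method. *NeurIPS*.
- C. Musco and D. P. Woodruff (2017). Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*.
- R. T. Powers and E. Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- S. Wang, L. Luo, and Z. Zhang (2016). SPSD matrix approximation via column selection: Theories, algorithms, and extensions. *JMLR* 17.
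- S. Wang and Z. Zhang (2013). Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR* 14.
- S. Wang and Z. Zhang (2014). Efficient algorithms and error analysis for the modified Nyström method. *AISTATS*.
- S. Wang, Z. Zhang, and T. Zhang (2016). Towards more efficient SPSD matrix approximation and CUR matrix decomposition. *JMLR* 17.
- C. Williams and M. Seeger (2001). Using the Nyström method to speed up kernel machines. *NeurIPS*.

## A Proof of Theorem 1

We call an event *likely* if it fails with probability at most $10^{-3}$, conditionally on earlier choices where appropriate. By Markov's inequality, a nonnegative random variable is likely to be at most $1000$ times its mean. Each proof below uses fewer than $100$ likely events, so they all hold with probability at least $0.9$.

### A.1 Key Lemmas

The first lemma is the usual analysis of leverage score sampling.

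**Lemma 6.** *There is an absolute constant $L_0\ge2$ with the following property. Let $y_j\in\mathbb R^d$ satisfy $\sum_jy_jy_j^T\preceq M$, and let $L_*\ge L_0\log(2d)$. Keep each $j$ independently with probability $p_j\ge\min\{1,L_*\ell(y_j;M)\}$. Then it is likely that*

$$-\tfrac1{20}M\preceq\sum_{j\text{ kept}}p_j^{-1}y_jy_j^T-\sum_jy_jy_j^T\preceq\tfrac1{20}M .$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices with $\|H_j\|_2\le a$ and $\|\sum_j\mathbb EH_j^2\|_2\le v$, it states that

$$\mathbb P\Big\{\big\|\textstyle\sum_jH_j\big\|_2\ge s\Big\}\le2d\exp\Big(-\frac{s^2/2}{v+as/3}\Big).$$

Put $\bar y_j=(M^\dagger)^{1/2}y_j$. For $0<p_j<1$, put $H_j=(p_j^{-1}1_{j\text{ kept}}-1)\bar y_j\bar y_j^T$. The other indices contribute no error. Since $\|\bar y_j\|_2^2\le p_j/L_*$ and $\sum_j\bar y_j\bar y_j^T\preceq I$, we may take $a=v=1/L_*$. Now set $s=1/20$. ∎

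We also need three elementary facts.

First, $S_T^TA_kS_T$ has rank at most $k$, and $A-A_k$ is SPSD. Hence

$$k\,\theta(T)\le\sum_{i\in T}w_i(A-A_k)_{ii}. \tag{6}$$

Second, the internal scores sum to at most $2k$. They dominate the diagonal of $W_T(W_T+\theta(T)I)^\dagger$, whose entries are the numbers $\ell(\sqrt{w_j}x_j;M_T)$. To see this, bound the top $k$ eigenvalues of that matrix by $1$ and the others by $\sigma_j(W_T)/\theta(T)$.

Third, the Sherman–Morrison formula gives

$$\ell(x;M+xx^T)=\frac{\ell(x;M)}{1+\ell(x;M)}\ge\tfrac12\min\{1,\ell(x;M)\}, \tag{7}$$

where the fraction is $1$ if $\ell(x;M)=\infty$.

The next lemma adapts the leave-one-out argument of Cohen et al. (2015) to a ridge parameter that depends on the sample.

**Lemma 7.** *Let $R$ contain each element of $P\subseteq[m]$ independently with probability $\pi$. Then*

$$\mathbb E\sum_{i\in P}\min\{1,\ell(x_i;M_R)\}\le6k/\pi .$$

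*If $P=[m]$, then also $\mathbb E\,\theta(R)\le\pi\sqrt{m\tau}/k$.*

*Proof.* The second claim follows from (6) and $\mathrm{tr}(A-A_k)\le\sqrt{m\tau}$.

For the first, write $R-i$ for $R\setminus\{i\}$. This set is independent of the event $i\in R$. So for nonnegative functions $\phi_i$,

$$\mathbb E\sum_{i\in P}\phi_i(R-i)=\pi^{-1}\,\mathbb E\sum_{i\in R}\phi_i(R-i). \tag{8}$$

Put $\theta'=k^{-1}\sum_{j>k+1}\sigma_j(\Sigma_R)$ and $M'=\Sigma_R+\theta'I$. For $i\in R$, eigenvalue interlacing gives $\theta'\le\theta(R-i)$, so $M'\preceq M_{R-i}+x_ix_i^T$. By (7),

$$\sum_{i\in R}\min\{1,\ell(x_i;M_{R-i})\}\le2\,\mathrm{tr}\big(\Sigma_RM'^\dagger\big)\le2(2k+1)\le6k .$$

The claim follows from (8) and $M_{R-i}\preceq M_R$. ∎

The last lemma is the variance calculation used in sampled regression (Drineas et al., 2008).

**Lemma 8.** *Let $Q$ have orthonormal columns, and let $B=QQ^TB$. Let $\Omega$ be diagonal with independent entries, equal to $1/p_j$ with probability $p_j=\min\{1,L_*\|q^{(j)}\|_2^2\}$ and to $0$ otherwise. Then*

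$$\mathbb E\big[(\Omega-I)BB^T(\Omega-I)\big]\preceq L_*^{-1}\|B\|_2^2\,I .$$

*Proof.* We have $\|b^{(j)}\|_2\le\|q^{(j)}\|_2\|B\|_2$. The rows of $(\Omega-I)B$ are independent and centered, and they vanish when $p_j\in\{0,1\}$. The expectation is therefore diagonal. Its nonzero entries are $(p_j^{-1}-1)\|b^{(j)}\|_2^2\le\|B\|_2^2/L_*$. ∎

### A.2 Proof of the Theorem

We show that the error is $(1+O(\epsilon))\tau$. Rescaling $\epsilon$ then gives the theorem.

*Round 1.* By Lemma 7 and the bound on the internal scores, it is likely that

$$|R|=O(\sqrt{mk}),\quad |R'|=O(kL),\quad \theta(R)=O(\sqrt{\tau/k}),\quad \sum_{i=1}^m\min\{1,\ell(x_i;M_R)\}=O(\sqrt{mk}).$$

In particular $k\lambda^2=O(\epsilon\tau)$. By Lemma 6, it is likely that

$$0.95M_R\preceq\Sigma_{R'}+\theta(R)I\preceq1.05M_R .$$

*Round 2.* Since $M_R\preceq\epsilon^{-1/2}(\Sigma+\lambda I)$, we obtain

$$\ell(x_i;\Sigma+\lambda I)\le s_i\le3\epsilon^{-1/2}\ell(x_i;M_R).$$

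By the left inequality and Lemma 6, $T$ is likely to be $\lambda$-accurate. By the right inequality, it is likely that $|T|=O(L\sqrt{mk/\epsilon})$. The weight of each index has mean at most one, so it is also likely that $\|(A-A_k)S_T\|_F^2=O(\tau)$. Theorem 3(ii) now gives $\|N\|_F^2=O(\tau)$.

*Round 3.* It is likely that $c=O(kL')$. Lemma 6, applied to the rows of $Z$, shows that $Z^T\Omega Z\succeq0.95I$ is likely. In that case $\Theta$ is defined and $Z^T\Theta=I$. Since $NZ=0$, Lemma 8 with $Q=B=Z$ gives

$$\mathbb E\|N\Omega Z\|_F^2=\mathbb E\|N(\Omega-I)Z\|_F^2\le\epsilon\|N\|_F^2 .$$

So $\|N\Theta\|_F^2=O(\epsilon\tau)$ is likely, and Theorem 3(i) gives the error bound.

*Cost.* The algorithm reads at most $m+|R|^2+m|R'|+|T|^2+mc=O(mkL^2/\epsilon)$ entries. The two eigendecompositions take time $O(k|R|^2+k|T|^2)$. The scores (2) take time $O(m|R'|^2)$, and (5) takes time $O(mk(c+k))$. ∎

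### A.3 Proof of Corollary 2

(a) Run Algorithm 1 with rank $k'=\lceil k/\epsilon^2\rceil$ and accuracy $\epsilon^2$; if $k'\ge m$, read all of $A$. The proof above gives $k'\mu^2=O(\tau)$ and $\|N\Theta\|_F^2=O(\epsilon^2\tau)$. By Theorem 3(iii), every $D$ of rank at most $2k$ satisfies

$$|\langle A-\tilde A,D\rangle|=O(\epsilon\sqrt\tau)\,\|D\|_F .$$

Take $D=A_k-\tilde A_k$. Since $\|\tilde A-\tilde A_k\|_F\le\|\tilde A-A_k\|_F$, we have $\|D\|_F\le2\|\tilde A-A_k\|_F=O(\sqrt\tau)$. The same inequality, after expanding the squares, gives

$$\|A-\tilde A_k\|_F^2-\tau\le2\langle A-\tilde A,D\rangle=O(\epsilon\tau).$$

Return $\tilde A_k$ and rescale $\epsilon$.

(b) Run Steps 1 and 2 with $\epsilon=1$. Read $W_T$, thin $T$ with its internal scores to obtain $T'$, and read the columns of $T'$. It is likely that $|T'|=O(kL)$. By (4) and Lemma 6, it is also likely that

$$\Sigma\preceq2\Sigma_{T'}+(\theta(R)+\theta(T))I .$$

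Let $\Pi$ be the orthogonal projector onto the range of $\Sigma_{T'}$. The error of the standard method is $X^T(I-\Pi)X$, which has norm $\|(I-\Pi)\Sigma(I-\Pi)\|_2\le\theta(R)+\theta(T)$. By (6), each term has mean at most $\mathrm{tr}(A-A_k)/k$. ∎

## B Proof of Theorem 3

Put $\eta=1/20$ and $\kappa=(1+\eta)/(1-\eta)=21/19$. Condition (4) implies

$$\frac{\Sigma_T-\eta\lambda I}{1+\eta}\preceq\Sigma\preceq\frac{\Sigma_T+\eta\lambda I}{1-\eta}. \tag{9}$$

Let $\rho\le2k$ be the number of retained eigenpairs. The retained eigenvalues are positive and at least $\mu$, and all the others are at most $\mu$. If $\mu>\lambda$, then $\rho=2k$.

The columns of $V=XSZ\Lambda^{-1/2}$ are orthonormal eigenvectors of $\Sigma_T$, with eigenvalues $\Lambda$. Define

$$\Pi=VV^T,\qquad G=ASZ\Lambda^{-1}=X^TV\Lambda^{-1/2},\qquad \hat A=G\Lambda G^T=X^T\Pi X,\qquad E=A-\hat A .$$

Then $E\succeq0$. From (9) and $\Lambda\succeq\lambda I$ we get

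$$\kappa^{-1}I\preceq G^TG\preceq\kappa I. \tag{10}$$

*Step 1: the error of $\hat A$.* Let $F=I-\Pi+\mu V\Lambda^{-1}V^T$. Then $0\preceq F\preceq I$ and $F^{1/2}\Sigma_TF^{1/2}\preceq\mu I$. The matrix

$$X^TFX=E+\mu GG^T$$

is therefore at most $A$ in the semidefinite order. By (9), its spectral norm is $\|F^{1/2}\Sigma F^{1/2}\|_2\le\kappa\mu$. In particular $\|E\|_2\le\kappa\mu$.

Bound the first $k$ eigenvalues of $X^TFX$ by $\kappa\mu$ and the rest by those of $A$. The inner product of two SPSD matrices is nonnegative, so (10) gives

$$\|E\|_F^2+\rho\mu^2\kappa^{-2}\le\|E+\mu GG^T\|_F^2\le k\kappa^2\mu^2+\tau .$$

If $\mu>\lambda$, we use $\rho=2k$ and $2\kappa^{-2}-\kappa^2>0.4$. If $\mu=\lambda$, we use $\kappa^2+0.4<2$. In both cases

$$\|E\|_F^2+0.4\,k\mu^2\le\tau+2k\lambda^2. \tag{11}$$

This proves the first claim of (ii).

*Step 2: the matrix $N$.* Since $\Pi XS=XSZZ^T$, we have $N=X^T(I-\Pi)XS$. Hence

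$$\|N\|_2^2\le\|E\|_2\,\|(I-\Pi)XS\|_2^2\le\kappa\mu^2 .$$

Let $P_k$ be the projector onto the top $k$ eigenvectors of $A$. Then $\|P_kN\|_F^2\le k\kappa\mu^2$, and $(I-P_k)N=(A-A_k)S(I-ZZ^T)$. This proves the rest of (ii).

*Step 3: the distance from $\hat A$ to $\tilde A$.* Put $\Delta=N\Theta$ and $\delta=\|\Delta\|_F$. Since $Z^T\Theta=I$, we have $Y=G\Lambda+\Delta$. By (10), $Y^TY\preceq2\kappa\Lambda^2+2\Delta^T\Delta$, and so

$$\tfrac14Y^TY-\Lambda^2\preceq\tfrac12\Delta^T\Delta .$$

Monotonicity of eigenvalues gives $\mathrm{tr}(\Gamma^2-\Lambda^2)\le\delta^2/2$. The square root is operator monotone, so $\Gamma\succeq\Lambda$. As in the inequality of Powers and Størmer (1970),

$$\|\Gamma-\Lambda\|_F^2\le\mathrm{tr}\big((\Gamma-\Lambda)(\Gamma+\Lambda)\big)=\mathrm{tr}(\Gamma^2-\Lambda^2)\le\delta^2/2 .$$

Let $G'=Y\Gamma^{-1}$. Since $\Gamma^2\succeq\frac14Y^TY$, we have $\|G'\|_2\le2$. Writing $\tilde A=G'(G\Lambda+\Delta)^T$ and $\hat A=(G'\Gamma-\Delta)G^T$, we find

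$$\tilde A-\hat A=G'\Delta^T+\Delta G^T-G'(\Gamma-\Lambda)G^T .$$

Thus $\|\tilde A-\hat A\|_F\le(2+\sqrt\kappa+\sqrt{2\kappa})\,\delta\le5\delta$. This proves (iii).

*Step 4: the total error.* The matrix $\tilde A-\hat A$ has rank at most $4k$, so its trace norm is at most $10\sqrt k\,\delta$. Therefore

$$\|A-\tilde A\|_F^2\le\|E\|_F^2+20\kappa\mu\sqrt k\,\delta+25\delta^2\le\|E\|_F^2+0.4\,k\mu^2+(250\kappa^2+25)\delta^2 .$$

Since $250\kappa^2+25<340$, inequality (11) gives (i). ∎

## C Proof of Theorem 4

An algorithm that would exceed its budget stops and fails, so likely bounds on the number of entries suffice.

For $r=1$, read all of $A$. For $r=4$, use Theorem 1. For $r=2$, first read the diagonal and all columns in $R$, and then read all columns in $T$. This supplies every entry used by Algorithm 1 and costs $\tilde O(m\sqrt{mk})$. The rest of this appendix treats $r=3$.

### C.1 Key Lemmas

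The first lemma shows that large scores have small total mass.

**Lemma 9.** *Let $P$ contain each index independently with probability $\pi$. Let $0<\delta<1$, $v=\epsilon\sqrt{\tau/k}$, and $\ell_i=\ell(x_i;\Sigma_P+vI)$. Then*

$$\mathbb E\sum_{i:\,\ell_i>\delta}\min\{1,\ell_i\}\le\frac{4k}\pi+\frac{4k}{\delta\epsilon^2}.$$

*Proof.* Let $P^*=\{i\in P:\ell_i>\delta/2\}$. Replacing $P$ by $P-i$ can only increase the $i$-th summand. So by (8) and (7), the left side is at most $2\pi^{-1}\,\mathbb E\sum_{i\in P^*}\ell_i$.

If $\tau=0$, the last sum is at most $\mathrm{rank}(A)\le k$. Otherwise put $d_i=(A-A_k)_{ii}$. By (6),

$$\sum_{i\in P^*}\ell_i\le\mathrm{tr}\big(\Sigma_{P^*}(\Sigma_{P^*}+vI)^{-1}\big)\le k+\sum_{i\in P^*}\frac{d_i}v .$$

For $i\in P^*$ we have

$$\frac{d_i}v\le\frac\delta4+\frac{d_i^2}{\delta v^2}\le\frac{\ell_i}2+\frac{d_i^2}{\delta v^2}.$$

Hence $\sum_{P^*}\ell_i\le2k+2(\delta v^2)^{-1}\sum_Pd_i^2$. Finally, $\mathbb E\sum_Pd_i^2\le\pi\tau$. ∎

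The second lemma lets us select columns before $Z$ is known.

**Lemma 10.** *Let $Q$ and $Z$ have orthonormal columns, where $Z$ has at most $2k$ columns and $\beta=\|(I-QQ^T)Z\|_2^2\le1/2$. Draw $J=\lceil\log_4(8000k)\rceil$ independent matrices $\Omega_j$ as in Lemma 8, with $L_*=8/\epsilon$. From $Q$, $Z$, and these matrices one can compute a matrix $\Theta$ supported on the selected rows. For any fixed $N$ with $NZ=0$, with probability at least $0.998$ it satisfies*

$$Z^T\Theta=I,\qquad\|N\Theta\|_F^2=O\big(k\beta\|N\|_2^2+\epsilon\|N\|_F^2\big).$$

*Proof.* Let $B=QQ^TZ(Z^TQQ^TZ)^{-1}$. Then $Z^TB=I$ and $B^TB\preceq(1+2\beta)I\preceq2I$. It follows that $\|(I-ZZ^T)B\|_F^2\le4k\beta$, and so $\|NB\|_F^2\le4k\beta\|N\|_2^2$.

Starting from $\Theta_0=0$, define

$$D_j=I-Z^T\Theta_j,\qquad\Theta_j=\Theta_{j-1}+\Omega_jBD_{j-1}.$$

Then $D_j=-Z^T(\Omega_j-I)BD_{j-1}$. Since $D_{j-1}$ is independent of $\Omega_j$, Lemma 8 and induction give $\mathbb E[D_jD_j^T]\preceq(\epsilon/4)^jI$.

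Write $N\Omega_jB=NB+N(\Omega_j-I)B$. The same argument and the triangle inequality in $L^2$ give

$$\big(\mathbb E\|N\Theta_J\|_F^2\big)^{1/2}\le\sum_{j\ge1}\Big((\epsilon/4)^{(j-1)/2}\|NB\|_F+(\epsilon/4)^{j/2}\|N\|_F\Big)\le2\|NB\|_F+\sqrt\epsilon\,\|N\|_F .$$

Also $\mathbb E\|D_J\|_F^2\le1/4000$, so $\|D_J\|_2\le1/2$ is likely. Take $\Theta=\Theta_J(I-D_J)^{-1}$ and apply Markov's inequality. ∎

### C.2 Proof of the Theorem

Put $\nu=(m/k)^{1/5}$, so that the budget is $\tilde O(k^2\nu^6)=\tilde O(mk\nu)$. Below, $\tilde O$ also hides the dependence on $\epsilon$, while $O$ hides only absolute constants. We again prove an error bound of $(1+O(\epsilon))\tau$.

*Round 1.* Draw $R_1\subseteq[m]$ at rate $\nu^{-4}$ and $P\subseteq[m]$ at rate $\nu^{-1}$. Draw $R_2\subseteq P$ at rate $\nu^{-2}$. For every index $i$, draw independent uniform variables $u_i,u_i'\in(0,1)$, and let $P'=\{i:u_i<1/\nu\}$.

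Read the diagonal and the blocks $[m]\times R_1$ and $(P\cup P')\times R_2$. This is likely to cost $O(k^2\nu^6)$ entries. Define

$$s_i^{(a)}=\epsilon^{-1}\ell(x_i;M_{R_a})\quad(a=1,2),\qquad\lambda_0=\epsilon\max\{\theta(R_1),\theta(R_2)\}.$$

Both scores dominate $\ell(x_i;\Sigma+\lambda_0I)$, and $s_i^{(2)}$ also dominates $\ell(x_i;\Sigma_P+\lambda_0I)$. By Lemma 7, $\lambda_0=O(\epsilon\sqrt{\tau/k})$ is likely.

Thin $P$ with the scores $s^{(2)}$ to obtain $T_0$, and form the candidate sets

$$T_1=\{i:\min(u_i,u_i')<Ls_i^{(1)}\},\qquad T_2=\{i\in P':u_i<Ls_i^{(2)}\}.$$

Apply Lemma 7 to $R_2\subseteq P$, to $R_1\subseteq[m]$, and to $R_2\subseteq[m]$. It shows that the following sizes are likely:

$$|T_0|=\tilde O(k\nu^2),\qquad|T_1|=\tilde O(k\nu^4),\qquad|T_2|=\tilde O(k\nu^3).$$

*Round 2.* Read the blocks $(T_0\cup T_1\cup T_2)\times T_0$ and $T_2\times T_2$. Both are within the budget.

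For $v\ge\lambda_0$, put $s_i(v)=2\ell(x_i;\Sigma_{T_0}+vI)$. By Lemma 6, it is likely that for all $i$ and all such $v$,

$$\ell(x_i;\Sigma_P+vI)\le s_i(v)\le3\ell(x_i;\Sigma_P+vI). \tag{12}$$

Call $i$ *heavy at $v$* if $Ls_i(v)>1/\nu$, and *light* otherwise. Define

$$p_i(v)=\begin{cases}\min\{1,\,Ls_i^{(1)},\,Ls_i(v)\}&\text{if $i$ is heavy at $v$},\\ \min\{1/\nu,\,Ls_i^{(2)}\}&\text{if $i$ is light at $v$}.\end{cases}$$

In both cases $p_i(v)\ge\min\{1,L\,\ell(x_i;\Sigma+vI)\}$.

We choose the ridge parameter with the variables $u'$. Let $n(v)$ count the indices that are heavy at $v$ and satisfy $u_i'<p_i(v)$. All of them lie in $T_1$, so $n(v)$ is known to the algorithm. It is nonincreasing and right-continuous, and it vanishes for large $v$. Let $\lambda$ be the least $v\ge\lambda_0$ with

$$n(v)\le b:=b_0L^2k\nu/\epsilon^2,$$

where $b_0$ is a large absolute constant. Write $\bar n(v)$ for the mean of $n(v)$ over $u'$. We need two facts.

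- *It is likely that $\lambda=O(\epsilon\sqrt{\tau/k})$.* Let $v_1=\max\{\lambda_0,\epsilon\sqrt{\tau/k}\}$. Use (12) and Lemma 9 with $\pi=1/\nu$ and $\delta=1/(3L\nu)$. They bound $\bar n(v_1)$ by a variable of mean at most $48L^2k\nu/\epsilon^2$. For large $b_0$, the event $n(v_1)\le b$ is therefore likely, and it implies $\lambda\le v_1$.
- *It is likely that $\bar n(\lambda)\le2b$.* The values $v$ with $\bar n(v)>2b$ form an initial interval. For each of them, Chebyshev's inequality gives $\mathbb P\{n(v)\le b\}\le2/b$. These events increase with $v$, so their union also has probability at most $2/b$.

Now let $T=\{i:u_i<p_i(\lambda)\}$, with weights $1/p_i(\lambda)$. The probabilities $p_i(\lambda)$ do not depend on $u$, so Lemma 6 shows that $T$ is likely to be $\lambda$-accurate.

Split $T$ into its heavy part $T_H\subseteq T_1$ and its light part $T_L\subseteq T_2$. The algorithm knows both parts and the matrix $W_{T_L}$. It is likely that $|T_H|=O(b)$.

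Let $Q$ hold the top $d=k+\lceil k/\epsilon^2\rceil$ eigenvectors of $W_{T_L}$, or all of them if there are fewer. Put $\mu_0=\sigma_{d+1}(W_{T_L})$. Since $\Sigma_{T_L}\preceq\Sigma_T$ and $\sigma_{d+1}(A)^2\le\tau/(d-k)$, condition (4) gives

$$\mu_0\le2\sigma_{d+1}(A)+\lambda=O(\epsilon\sqrt{\tau/k}).$$

Draw $\Omega_1,\dots,\Omega_J$ from $Q$ as in Lemma 10.

*Round 3.* Read the columns in $T_H$ and the columns selected by the $\Omega_j$. Their number is likely to be $\tilde O(k\nu)$.

Let $\Pi_H$ be the projector onto the span of $\{x_i:i\in T_H\}$. Put $X'=(I-\Pi_H)X$ and $A'=X'^TX'$. The difference $A-A'$ is the standard Nyström approximation on $T_H$, so it is known. Hence the algorithm knows the selected columns of $A'$, and it knows $W'=S^TA'S$, where $S=S_{T_L}$.

Multiply (4) on both sides by $I-\Pi_H$. This removes the heavy terms and shows that $T_L$ is $\lambda'$-accurate for $X'$, where $\lambda'=\max\{\lambda,2\mu_0\}$. Let $Z,\Lambda,\mu,N$ be the objects of Theorem 3 for $A'$, $T_L$, and $\lambda'$.

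Since $0\preceq A'\preceq A$, we have $\|A'-A'_k\|_F^2\le\tau$. Given all choices other than $u$, the samples $T_H$ and $T_L$ are independent. So $\|(A'-A'_k)S\|_F^2=O(\tau)$ is likely. Theorem 3(ii) then gives $\mu=O(\sqrt{\tau/k})$ and $\|N\|_F^2=O(\tau)$.

Next, $Z\Lambda Z^T\preceq W'\preceq W_{T_L}$. Compressing by $I-QQ^T$ shows that $\beta=\|(I-QQ^T)Z\|_2^2$ satisfies $\beta\,\sigma_{\min}(\Lambda)\le\mu_0$. Thus $\beta\le1/2$ and $\beta\mu\le\mu_0$. Lemma 10 supplies $\Theta$ with $Z^T\Theta=I$ and

$$\|N\Theta\|_F^2=O(k\mu\mu_0+\epsilon\tau)=O(\epsilon\tau).$$

(If $Z$ is empty, this step is unnecessary.) Form $\tilde A'$ by (5) and return $(A-A')+\tilde A'$. This matrix is symmetric, and its range lies in the span of the columns read in round 3, so it has the form $CUC^T$. By Theorem 3(i), its squared error is $\|A'-\tilde A'\|_F^2\le(1+O(\epsilon))\tau$. ∎

## D Proof of Theorem 5

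### D.1 Key Lemma

Let $K=\lfloor(k-2)/3\rfloor$. Then $K\ge k/7$ and $m\ge32K$. We use one background label and $K$ labels of each of three types.

In the *null model*, indices receive labels independently. Each label of type $a$ has probability $\pi_a$, and the background label has the remaining probability. The *planted model* then picks a uniform index $o$ and gives it a new label of its own. In both models, $A^0$ is the matrix whose $(i,j)$ entry is $1$ if $i$ and $j$ have the same label and $0$ otherwise. It is SPSD, with rank at most $3K+2\le k$.

Regard off-diagonal queries as unordered pairs. For an algorithm run on $A^0$, let $\varphi_i$ be the fraction of the $m-1$ pairs containing $i$ that it reads. If it reads at most $q$ entries, then $\sum_i\varphi_i\le4q/m$.

**Lemma 11.** *For each $r$ there are probabilities $\pi_1,\pi_2,\pi_3$ with the following property. If an $r$-round algorithm always reads at most $q$ entries and has $\mathbb E\varphi_o\ge1/3$ in the planted model, then*

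$$q\ge\tfrac1{80}K^2(m/K)^{6/(\min\{r,4\}+2)} .$$

*Proof.* By fixing its coins, we may assume that the algorithm is deterministic. The first batch is then a fixed graph, and "neighbor" refers to this graph.

*One round.* Here $\mathbb E\varphi_o\le4q/m^2$, which proves the claim.

For $r\ge2$, draw an independent uniform label $g$ of type 3. Compare the planted input with the input in which $o$ has label $g$. The second input follows the null model conditioned on $o$ having type 3. Call a query $\{o,j\}$ in the planted run a *collision* if $j$ has label $g$. The two runs agree until a collision is answered. The value $\varphi_o$ is determined by the answers in the first $r-1$ rounds. Hence

$$\mathbb E\varphi_o\le\frac{4q}{m^2K\pi_3}+\mathbb P\{\text{a collision occurs in the first }r-1\text{ rounds}\}. \tag{13}$$

*Two rounds.* Take $\pi_1=\pi_2=0$ and $\pi_3=(mK)^{-1/2}$. A collision in the first round has probability at most $2q\pi_3/m$. So (13) gives $1/3\le6q/(m^{3/2}K^{1/2})$.

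*Three rounds.* Put $\nu=(m/K)^{1/5}\ge2$, write $q=\gamma K^2\nu^6$, and take

$$\pi_1=\nu^4/m,\qquad\pi_2=\nu^3/m,\qquad\pi_3=\nu/m .$$

These are valid because $K(\pi_1+\pi_2+\pi_3)=\nu^{-1}+\nu^{-2}+\nu^{-4}<1$. The first term of (13) equals $4\gamma$. In the first round, the points of type 1 will disguise $o$, and the points of type 2 will disguise those labeled $g$.

By Markov's inequality and the union bound, the following three events are rare.

1. More than $K/2$ neighbors of $o$ have type 1. The probability is at most $4q\pi_1/m=4\gamma$.
2. Some index labeled $g$ has more than $K/2$ neighbors of type 2. The probability is at most $4q\pi_2\pi_3=4\gamma$.
3. Two indices labeled $g$ are neighbors. The probability is at most $q\pi_3^2\le\gamma$.

For an ordered pair $i\ne j$, let $\chi_{ij}$ be the indicator that all of the following hold:

- at most $K/2$ neighbors of $i$ other than $j$ have type 1;
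- at most $K/2$ neighbors of $j$ other than $i$ have type 2;
- the algorithm reads $\{i,j\}$ within two rounds when all first-round off-diagonal answers involving $i$ or $j$ are zero.

This indicator depends only on the labels outside $\{i,j\}$.

Suppose that $\{o,j\}$ is a collision in the first two rounds and that none of the three rare events occurs. Then all first-round off-diagonal answers at $o$ and $j$ are zero, and $\chi_{oj}=1$. The probability of this situation is at most

$$\frac{\pi_3}m\sum_{i\ne j}\mathbb E\chi_{ij}. \tag{14}$$

We bound the sum in the null model. Fix labels outside $\{i,j\}$ for which $\chi_{ij}=1$. With probability at least $(K\pi_1/2)(K\pi_2/2)$, the index $i$ gets a type 1 label absent from its neighbors, and $j$ gets a type 2 label absent from its neighbors. The algorithm then reads $\{i,j\}$. Summing over ordered pairs gives

$$\tfrac14K^2\pi_1\pi_2\sum_{i\ne j}\mathbb E\chi_{ij}\le2q .$$

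So (14) is at most $8q\pi_3/(mK^2\pi_1\pi_2)=8\gamma$. Now (13) gives $1/3\le21\gamma$.

*Any number of rounds.* Take $\pi_1=\pi_2=0$ and $\pi_3=1/K$, and process the queries one at a time. The relabeled input follows the null model and is independent of $o$. In that run, more than $K/8$ pairs containing $o$ are read with probability at most $16q/(mK)$. In the planted run, a collision occurs among the first $\lfloor K/8\rfloor$ such pairs with probability at most $1/8$. Therefore

$$\frac13\le\mathbb E\varphi_o\le\frac K{8(m-1)}+\frac{16q}{mK}+\frac18 .$$

Since $m\ge32K$, this gives $q\ge mK/80$. ∎

### D.2 Proof of the Theorem

Draw $A^0$ from the planted model. Choose a uniform index $z\ne o$ and a uniform sign $s$. Fix $0<\zeta<1/(fm)$, and put

$$A=A^0+\zeta^2I+s\zeta\,(e_oe_z^T+e_ze_o^T).$$

This matrix has constant diagonal, and

$$A=\Big[A^0-e_oe_o^T+(e_o+s\zeta e_z)(e_o+s\zeta e_z)^T\Big]+\zeta^2(I-e_ze_z^T).$$

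Both terms are SPSD, and the first has rank at most $k$. In each of the three norms, $\|A-A_k\|\le m\zeta^2<\zeta/f$. Each norm dominates the largest absolute entry, so the $(o,z)$ entry of a successful output has sign $s$.

Until it reads the pair $\{o,z\}$, the algorithm sees only $A^0+\zeta^2I$. Its run on that matrix can be simulated from $A^0$, and it does not depend on $z$ or $s$. So the algorithm reads $\{o,z\}$ with probability $\mathbb E\varphi_o$. If it does not read this pair, it finds the sign with probability at most $1/2$. Success with probability $2/3$ therefore requires $\mathbb E\varphi_o\ge1/3$. Lemma 11 and $K\ge k/7$ complete the proof. ∎

Finally, we prove Remark 2. The planted matrix $A^0$ has rank at most $k$, so a finite error ratio means $CUC^T=A^0$. This is impossible unless column $o$ is selected, since every other column vanishes in row $o$. Reading the selected columns in a third round then gives $\mathbb E\varphi_o\ge2/3$ with at most $q+mc$ entries. Lemma 11 with $r=3$ applies. ∎
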